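\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}

\def\mR{\mathbb{R}}
\def\bE{\mathbf{E}}
\def\bP{\mathbf{P}}
\def\var{\mathbf{var}}
\def\one{\mathbf{1}}
\def\rd{\mathrm{d}}
\def\re{\mathrm{e}}
\def\cD{\mathcal{D}}
\def\cM{\mathcal{M}}
\def\cO{\mathcal{O}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\sA{\mathsf{A}}
\def\sB{\mathsf{B}}
\def\wh{\widehat}
\def\wt{\widetilde}

\begin{document}
\begin{frontmatter}

\title{Filtering and Power Laws for Optimal Adaptive Time Discretisation of Stochastic Differential Equations with Scalar Locally Stable Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper deals with the strong approximation, at a terminal time, of multivariable nonlinear stochastic differential equations (SDEs) whose coefficients are smooth and have bounded derivatives. The noise is a scalar symmetric L\'evy process with $\alpha$-stable small jumps and tempered large jumps. The solver is a filter which chooses each observation time of the noise in the light of the values already seen. For every $0<\alpha<2$, we find the limit of the suitably normalised minimal mean-square error under a sure or an average bound on the number of observations. The limit is the product of a universal constant, defined by a control problem for stable bridges, and an explicit functional of a random sensitivity weight. If the weight does not vanish, then every asymptotically optimal strategy distributes its observations, in the sense of weak convergence, according to a power of this weight. The exponent, which is $1/3$ for linear systems with Wiener noise, becomes $\max(\frac{\alpha}{2\alpha+2},\frac{\alpha}{4\alpha+1})$ for additive noise and $\max(\frac{\alpha}{4},\frac{\alpha}{2\alpha+1})$ for state-dependent noise. Below the respective critical indices $1/2$ and $3/2$, the weight is no longer determined by the linearised system, and it describes the response to pairs of opposite jumps hidden between the observations.
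\end{abstract}

\begin{keyword}
stochastic differential equation,
L\'evy process,
adaptive time discretisation,
stochastic filtering,
stable bridge,
observation control,
mean-square error,
power law.
\end{keyword}

\end{frontmatter}

\section{Introduction}

A numerical method for a stochastic differential equation (SDE) sees the driving noise at finitely many times. Its mean-square accuracy is therefore limited by that of the conditional expectation of the solution given these data. This observation, which goes back to [\cite{CC_1980}] and was developed in [\cite{N_1991}], makes strong approximation a filtering problem and the choice of the grid a problem of observation control.

For Wiener noise, much is known about this control problem. Optimal deterministic grids for scalar SDEs were studied in [\cite{CH_1996}]. The exact error constants for adaptive methods were found, also for scalar SDEs, in [\cite{MG_2004}]. For multivariable linear SDEs, [\cite{V_2025}] organises the solver as a Kalman filter and shows that the mean-square error on $N$ points has order $N^{-2}$, with the best grid density being the cube root of a weight formed from the observability Gramian. In that setting the conditional covariances are nonrandom, and the grid can be laid out in advance.

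If the Wiener process in a linear SDE is replaced with a zero-mean L\'evy process of the same variance, then the Kalman filter and its error on any deterministic grid do not change. However, the conditional variance of a L\'evy bridge depends on its increment, so that feedback becomes relevant at every step. The literature on jump noise includes sharp rates for the Euler scheme on uniform grids [\cite{J_2004}], schemes with direct access to the large jumps [\cite{KT_2010,DL_2016}], and lower bounds for SDEs driven by Wiener and Poisson processes [\cite{PSS_2023}]. Adaptive bisection of L\'evy bridges was used in [\cite{FT_2014}] to simulate killed processes. These works do not determine the least error attainable from $N$ adaptively chosen values of an infinite-activity noise, or the law which then replaces the $1/3$ power law.

The present paper answers both questions for the terminal error of smooth nonlinear SDEs in any state dimension, driven by a scalar symmetric locally $\alpha$-stable process with tempered large jumps. We prove that the minimal mean-square error $\cT_N$, over all strategies with at most $N$ observations, satisfies
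$$
  N^{\gamma-1}\cT_N
  \to
  \kappa\,\bE\Big[\Big(\int_0^T F_t^{1/\gamma}\rd t\Big)^{\gamma}\Big].
$$
Here, $\gamma=\min(2+\frac2\alpha,4+\frac1\alpha)$ for additive noise, and $\gamma=\min(\frac4\alpha,2+\frac1\alpha)$ for state-dependent noise. When the two entries of the minimum coincide, the left-hand side is divided by $\ln N$. The weight $F$ is explicit, and the constant $0<\kappa<+\infty$ depends only on $\alpha$ and on which of the two cases is considered. If $F$ does not vanish, then a grid density proportional to $F_t^{1/\gamma}$ is necessary for optimality. An average budget is treated as well. Throughout, only the observations are counted as cost, and their times need not increase. The use of a pilot grid to estimate a random weight, and the distinction between the two budgets, follow [\cite{MG_2004}].

After the problem is specified in Section~\ref{sys}, we study in Section~\ref{defect} what can remain hidden in an interval with a small increment. Section~\ref{bridge} introduces the local control problem which defines $\kappa$, and Section~\ref{transfer} relates it to the conditional variances for the actual noise. Section~\ref{MSfun} decomposes the error of an arbitrary strategy into local contributions. The main result, Theorem~\ref{th:opt}, is obtained in Section~\ref{opt}. Section~\ref{example} applies it to an Ornstein-Uhlenbeck process, and Section~\ref{conc} concludes.

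\section{L\'evy-driven systems and observation strategies}
\label{sys}

Let an $\mR^n$-valued process $X$ with a nonrandom initial state satisfy
\begin{equation}
\label{SDE}
  \rd X_t=f(X_t)\rd t+g(X_{t-})\rd L_t,
  \qquad 0\le t\le T.
\end{equation}
The maps $f,g:\mR^n\to\mR^n$ are infinitely differentiable, and each of their derivatives of order at least one is bounded. The noise $L$ is a real symmetric L\'evy process with no Gaussian part and with the L\'evy density
\begin{equation}
\label{nu}
  \nu(z)=\theta(z)|z|^{-1-\alpha},\qquad 0<\alpha<2.
\end{equation}
Here, $\theta\ge0$ is an even Borel function such that, for all $k\ge 0$,
\begin{equation}
\label{theta}
  \sup_{z\ne0}\frac{|\theta(z)-1|}{|z|}<\infty,
  \qquad
  \sup_z(1+|z|)^k\theta(z)<\infty.
\end{equation}
This covers truncated and exponentially tempered symmetric stable processes. Two settings are treated together by means of an index $d$. We put $d:=1$ for \emph{additive noise}, $g\equiv B\in\mR^n$, and $d:=2$ for a general $g$.

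For a positive semi-definite matrix $M$ of order $n$, the quantity to be estimated is $Y:=\sqrt M X_T$. A \emph{strategy} observes $L$ at distinct times in $(0,T]$, one after another. Each time, and the decision to stop, is a Borel function of the previous observations and of a random seed independent of $L$. We denote by $\#$ the number of observations and by $\cD$ the $\sigma$-algebra generated by them and the seed. The best estimator $\bE(Y\mid\cD)$ has the mean-square error $\bE\var(Y\mid\cD)$, where $\var$ is the trace of the covariance matrix. Let
\begin{equation}
\label{TN}
  \cT_N:=\inf\bE\var(Y\mid\cD),
\end{equation}
with the infimum over the strategies which satisfy either the \emph{sure budget} $\#\le N$ or the \emph{average budget} $\bE\#\le N$.

The scaling of (\ref{TN}) will involve
\begin{equation}
\label{gamma}
  \alpha_*:=d-\tfrac12,
  \qquad
  \gamma:=4-2d+\frac{\min(2d,2\alpha+1)}{\alpha}>2,
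\end{equation}
\begin{equation}
\label{sigma}
  \sigma_s^2:=
  \begin{cases}
    s^\gamma, & \alpha\ne\alpha_*,\\
    s^\gamma\ln(1/s), & \alpha=\alpha_*,
  \end{cases}
  \qquad
  \varepsilon_N:=N\sigma_{1/N}^2 .
\end{equation}

In order to define the weight, let $\Psi_t(x)$ be the value of $Y$ when (\ref{SDE}) is restarted from $x$ at time $t$. We use the standard properties of flows with jumps [\cite{K_2004}]. The moments of $X_t$ are bounded in $t$. The random map $\Psi_t$ is smooth, all moments of $\Psi_t'(x)$ and $\Psi_t''(x)$ are bounded in $(t,x)$, and $\Psi_t'$ is continuous in $t$ in probability, locally uniformly in $x$. For $t\le u$, put
\begin{align*}
  d=1:\quad
  &\Gamma(x,z):=\frac{f(x+Bz)-f(x)}{z},\\
  &\vartheta_{t,u}(z):=\Psi_u'(X_t)\Gamma(X_t,z);\\
  d=2:\quad
  &\Gamma(x,z):=\frac{g(x)-g(x+g(x)z)}{z},\\
  &\vartheta_{t,u}(z):=\frac{\Psi_u(X_t+z^2\Gamma(X_t,z))-\Psi_u(X_t)}{z^2}.
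\end{align*}
These functions extend by continuity to $z=0$, where $\Gamma(x,0)$ is $f'(x)B$ or $-g'(x)g(x)$, respectively, and $\vartheta_{t,u}(0)=\Psi_u'(X_t)\Gamma(X_t,0)$. The vector $z^d\vartheta_{t,t}(z)$ is the response of $Y$ to a jump $z$ at time $t$ which is promptly followed by the jump $-z$. For $d=1$, the response is taken per unit time between the jumps.

Since $|\Gamma(x,z)|\le C(1+|x|)$ and $X_t$ is independent of $\Psi_u$, the variables $\vartheta_{t,u}(z)$ are bounded in every $L^p$. Hence, they are continuous in $L^2$ with respect to $(t,u,z)$. The \emph{weight} is
\begin{equation}
\label{F}
  F_t:=Q(\vartheta_{t,t}),
  \qquad
  Q(\vartheta):=\int_\mR|\vartheta(z)|^2\mu(\rd z).
\end{equation}
Here, with $\delta_0$ the unit mass at the origin,
\begin{equation}
\label{mu}
  \mu:=
  \begin{cases}
    \delta_0, & \alpha>\alpha_*,\\
    \frac2\alpha\delta_0, & \alpha=\alpha_*,\\
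    z^{2d}\nu(z)^2\rd z, & \alpha<\alpha_*.
  \end{cases}
\end{equation}
This is a finite measure with all moments, so that $t\mapsto F_t$ is continuous in $L^1$.

In what follows, $\|\cdot\|_p$ is the norm of $L^p(\bP)$, and $\bE(\,\cdot\,;H)$ is the expectation over an event $H$.

\section{One-step defect and hidden pairs of jumps}
\label{defect}

Consider (\ref{SDE}) on a short interval $[0,s]$ with an initial state $x$, and let $\varphi_t$ be the flow of the vector field $f$. The \emph{defect} is
\begin{align}
\nonumber
  U&:=X_s-\varphi_s(x)-g(x)L_s\\
\label{U}
   &=\int_0^s\!(f(X_t)-f(\varphi_t(x)))\rd t
    +\int_0^s\!(g(X_{t-})-g(x))\rd L_t .
\end{align}
Its prototype is the path functional
\begin{equation}
\label{xi}
  \xi_s(L):=
  \begin{cases}
    \int_0^sL_t\rd t, & d=1,\\
    -\int_0^sL_{t-}\rd L_t=\frac12([L]_s-L_s^2), & d=2,
  \end{cases}
\end{equation}
where $[L]_s$ is the sum of the squared jumps. Note that $\xi_s$ is itself an entry of the defect for the system with the state $(L_t,\xi_t)$, so that all bounds for $U$ apply to it.

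In this section, the constants implied by $\lesssim$, $O$ and $o$ may contain a fixed power of $1+|x|$. Put
$$
  \delta:=s^{1/\alpha},\qquad \beta_r:=sr^{-\alpha}.
$$
Let $\varrho$ be the largest modulus of the jumps of $L$ on $[0,s]$, and let $L^r$ be $L$ without its jumps of modulus greater than $r$. By symmetry, $L^r$ is a martingale. If $r\ge\delta$, then $\beta_r\le1$, and the moment inequality for Poisson integrals [\cite{K_2004}] gives
\begin{equation}
\label{Kun}
  \Big\|\int_0^tG_u\rd L_u^r\Big\|_p
  \le C_p\,r\beta_r^{1/p}\sup_{u\le s}\|G_u\|_p
\end{equation}
for predictable $G$, $p\ge2$ and $t\le s$. The probabilities of the events $\varrho>r$, $|L_s|>r$ and $|L_s^r|\ge r/4$ are at most $C\beta_r$. By (\ref{theta}), the usual moment and Lipschitz estimates for (\ref{SDE}) hold uniformly in $r$ when $L$ is replaced with $L^r$.

\begin{lem}
\label{lem:bound}
Let $a\ge\delta$. Then
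\begin{equation}
\label{base}
  \bE(|U|^2;\varrho\le4a)\lesssim s^3a^{2-\alpha}+(d-1)s^2a^{4-2\alpha}.
\end{equation}
Furthermore, let $r\ge4a$, and let $G$ be a measurable set of paths whose terminal values lie in $[-a,a]$. Suppose an event $H\subset\{|L_s^r|\ge r/4\}$ occurs whenever $L^r$ can be brought into $G$ by inserting one jump of modulus in $(r/2,r]$. Then
\begin{align}
\nonumber
  &\bE(|U|^2;L\in G,\ r/2<\varrho\le r)
  \lesssim\frac{a}{(1+r)^4}\\
\label{shell}
  &\ \times\Big(s^{6-2d}r^{2d-1-2\alpha}\sqrt{\bP(H)/\beta_r}
  +(d-1)s^{9/4}r^{1-\alpha/4}\Big).
\end{align}
The choice $H=\{|L_s^r|\ge r/4\}$ is always admissible.
\end{lem}
\begin{pf}
Fix $\tau\in(0,s)$. Let $X^z$ and $U^z$ correspond to the noise $L^r+z\one_{[\tau,s]}$, where $|z|\le r$. By (\ref{Kun}) and Gronwall's lemma,
$$
  \|X_t^0-\varphi_t(x)\|_p\lesssim r\beta_r^{1/p},
  \qquad
  \|X_t^z-X_t^{z'}\|_p\lesssim|z-z'|.
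$$
The inserted jump contributes $(g(X^0_{\tau-})-g(x))z$ to (\ref{U}), and $|\varphi_t(x)-x|\lesssim s$. Therefore,
\begin{align}
\label{U0}
  \|U^0\|_p&\lesssim r\beta_r^{1/p}\big(s+(d-1)r\beta_r^{1/p}\big),\\
\label{Uz}
  \|U^z-U^{z'}\|_p&\lesssim|z-z'|\big(s+(d-1)r\beta_r^{1/p}\big).
\end{align}
These bounds hold for all $r\ge\delta$. The first of them, with $p=2$ and $r=4a$, proves (\ref{base}).

Let $U^*:=\sup_{|z|\le r}|U^z|$. If $d=2$, then (\ref{U0}), (\ref{Uz}) and Kolmogorov's continuity theorem give $\|U^*\|_4\lesssim sr+r^2\beta_r^{1/4}$. If $d=1$, then (\ref{Uz}) holds pathwise, so that $U^*\le|U^0|+Csr$, with $\|U^0\|_4\lesssim sr\beta_r^{1/4}$. Since $\bP(H)\le C\beta_r$, the Cauchy-Schwarz inequality yields, in both cases,
$$
  \bE((U^*)^2;H)\lesssim s^{4-2d}r^{2d}\sqrt{\beta_r\bP(H)}+(d-1)s^2r^2 .
$$
On the event $r/2<\varrho\le r$, we have $L=L^r$, and this process has a jump of modulus in $(r/2,r]$. By the Mecke formula [\cite{LP_2017}], the left-hand side of (\ref{shell}) is at most
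$$
  \int_0^s\!\int_{r/2<|z|\le r}\!\!
  \bE\big((U^*)^2;H,\ |z+L_s^r|\le a\big)\nu(z)\rd z\rd\tau .
$$
Here, $\nu(z)\le Cr^{-1-\alpha}(1+r)^{-4}$, and integration over $z$ inside the expectation contributes a factor of at most $2a$. As $\beta_r\le\beta_r^{1/4}$, this proves (\ref{shell}). The last assertion holds because $|z|>r/2$ and $|z+L_s^r|\le a\le r/4$ force $|L_s^r|\ge r/4$.
\end{pf}

Summation of (\ref{shell}) over $r=8a,16a,\ldots$, together with (\ref{base}), gives
\begin{align*}
  \bE(|U|^2;|L_s|\le a)
  \lesssim{}& s^3a^{2-\alpha}+(d-1)(s^2a^{4-2\alpha}+s^{9/4}a)\\
  &+s^{6-2d}a\int_a^\infty\frac{r^{2d-2-2\alpha}}{(1+r)^4}\rd r .
\end{align*}
Every term contains $s$ to a power at least $2$ and grows in $a$ no faster than $a^4$. For $a=\delta$, the right-hand side is $O(\sigma_s^2)$. Hence, for small $h$, all $s\le h$ and all $a\ge h^{1/\alpha}$,
\begin{equation}
\label{crude}
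  \bE(|U|^2;|L_s|\le a)\lesssim(s/h)^2(a/h^{1/\alpha})^4\sigma_h^2 .
\end{equation}
Also, if $a=O(\delta)$, then the last terms in (\ref{shell}) add up to $o(\sigma_s^2)$, because $\sigma_s^2\ge s^2\delta$ for $d=2$.

We will now describe the principal part of $U$ by two scalar functionals $\zeta$ and $\chi$ of the path. If $\alpha>\alpha_*$, put $\zeta:=0$ and $\chi:=\xi_s(L)$. If $\alpha\le\alpha_*$, put
$$
  \Lambda:=\ln(1/s),\qquad b:=\Lambda\delta .
$$
Let $\cP$ be the event that exactly two jumps exceed $b$ in modulus, and that their values $z$ and $w-z$, at times $\tau_1<\tau_2$, satisfy $|z|\ge\Lambda b$ and $|w|\le b$. On this event,
\begin{equation}
\label{pair}
  L=L^b+z\one_{[\tau_1,\tau_2)}+w\one_{[\tau_2,s]},
\end{equation}
and we put $\zeta:=z$ and $\chi:=(\tau_2-\tau_1)^{2-d}z^d$. Outside $\cP$, both functionals are zero.

On $\cP$, the quadruple $(\tau_1,\tau_2,z,w)$ is independent of $L^b$ and has the subprobability density
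\begin{equation}
\label{pairden}
  \bP(\varrho\le b)\,\nu(z)\nu(w-z),
\end{equation}
where $\bP(\varrho\le b)\to1$ as $s\to0$. For any continuous function $\phi$ of polynomial growth,
\begin{equation}
\label{mulim}
  \frac{s^\gamma}{\sigma_s^2}
  \int_{|z|\ge\Lambda b}z^{2d}\phi(z)\nu(z)\nu(w-z)\rd z
  \to\int\phi\,\rd\mu
\end{equation}
uniformly over $|w|\le b$. Indeed, on the domain of integration,
$$
  z^{2d}\nu(z)\nu(w-z)=|z|^{2d-2-2\alpha}\theta(z)\theta(z-w)(1+O(1/\Lambda)).
$$
If $\alpha<\alpha_*$, the singularity is integrable, and (\ref{mulim}) follows from (\ref{theta}) and the continuity of translations in $L^1$. If $\alpha=\alpha_*$, the singularity is $1/|z|$, and the integral equals $\frac2\alpha\phi(0)\ln(1/s)+o(\ln(1/s))$.

For an interval $I=[t,t+s]\subset[0,T]$, let $\Delta_IL$ be the increment of $L$, and let $\zeta_I$, $\chi_I$ be the above functionals of $(L_{t+u}-L_t)_{0\le u\le s}$. The random vector
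\begin{equation}
\label{YI}
  Y_I:=\Psi_{t+s}\big(\varphi_s(X_t)+g(X_t)\Delta_IL\big)
\end{equation}
depends on the noise in $I$ only through $\Delta_IL$. The state $X_t$, the noise in $I$ and the map $\Psi_{t+s}$ are independent, and this map is Lipschitz in $L^2$. Therefore, (\ref{crude}) also bounds $\bE(|Y-Y_I|^2;|\Delta_IL|\le a)$, with a nonrandom constant.

\begin{lem}
\label{lem:exp}
For any fixed $K\ge1$, as $s\to0$,
\begin{equation}
\label{chimom}
  \bE((1+|\zeta|)^2\chi^2;|L_s|\le K\delta)=O(\sigma_s^2),
\end{equation}
and, uniformly over $I=[t,t+s]$,
\begin{equation}
\label{exp}
  \bE(|Y-Y_I-\vartheta_{t,t+s}(\zeta_I)\chi_I|^2;|\Delta_IL|\le K\delta)=o(\sigma_s^2).
\end{equation}
If $\alpha>\alpha_*$, then also
\begin{equation}
\label{UI}
  \lim_{R\to\infty}\limsup_{s\to0}\sigma_s^{-2}
  \bE(\chi^2;|\chi|>R\sigma_s,\ |L_s|\le K\delta)=0 .
\end{equation}
\end{lem}
\begin{pf}
We use Lemma~\ref{lem:bound} with $a:=K\delta$ and $r=2^ia$ in order to establish (\ref{chimom}), (\ref{UI}) and
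\begin{equation}
\label{Uexp}
  \bE(|U-\Gamma(x,\zeta)\chi|^2;|L_s|\le a)=o(\sigma_s^2).
\end{equation}
Random remainders below are measured in $L^2$.

First, let $\alpha>\alpha_*$, so that $\sigma_s=s^{2-d}\delta^d$, and fix $i\ge2$. By (\ref{shell}), the event $\{\varrho>2^ia,\ |L_s|\le a\}$ contributes
$$
  \big(O(2^{-i(2\alpha+1-2d)})+o(1)\big)\sigma_s^2
$$
to the second moments of $U$ and $\chi$. On the event $\varrho\le2^ia$, the noise can be replaced with $L^r$, where $r=2^ia$. Then $\|\chi\|_4=O(\sigma_s)$ by (\ref{U0}), and (\ref{chimom}), (\ref{UI}) follow.

For the same truncated noise, (\ref{U0}) holds at all intermediate times. If $d=1$, Taylor's formula therefore gives
$$
  f(X_t)-f(\varphi_t(x))=f'(x)BL_t^r+O(\delta(s+\delta)).
$$
If $d=2$, then $s=o(\delta)$, the first integral in (\ref{U}) is $O(s\delta)$, and
$$
  g(X_t)-g(x)=g'(x)g(x)L_t^r+O(s+\delta^2).
$$
In both cases, $U=\Gamma(x,0)\chi+o(\sigma_s)$. Letting $i\to\infty$ proves (\ref{Uexp}).

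Now let $\alpha\le\alpha_*$, so that $s^\gamma=s^{6-2d}\delta$. Then (\ref{chimom}) follows from (\ref{pair})--(\ref{mulim}) and the identity $\int_\mR\bP(|L_s^b+w|\le a)\rd w=2a$.

We next show that the complement of $\cP$ is negligible in (\ref{Uexp}). The term (\ref{base}) and the terms (\ref{shell}) with $r\le4\Lambda b$ add up to $o(s^\gamma)$ if $\alpha<\alpha_*$, and to $O(s^\gamma\ln\Lambda)$ if $\alpha=\alpha_*$. Either sum is $o(\sigma_s^2)$.

For $r>4\Lambda b$, let $\ell$ be the number of jumps with modulus in $(b,r]$, and let $D:=L_s^r-L_s^b$ be their sum. Suppose $\ell=1$ and $|L_s^b|\le b/2$. Then, for small $s$, any inserted jump of modulus in $(r/2,r]$ which brings the terminal value of $L^r$ into $[-a,a]$ produces a path in $\cP$. Hence, for $G=\{|L_s|\le a\}\setminus\cP$, we can take
$$
  H=\{|L_s^r|\ge r/4\}\cap\{\ell\ne1\text{ or }|L_s^b|>b/2\}.
$$
The signs of the jumps are independent and symmetric given their moduli. Thus, by the Mecke formula,
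$$
  \bE(D^2;\ell\ge2)=s\bP(\ell\ge1)\int_{b<|z|\le r}\!z^2\nu(z)\rd z
  \le Cr^2\beta_r\beta_b .
$$
By independence, the same bound holds for $\bE(D^2;|L_s^b|>b/2)$. On $H$, either $|L_s^b|\ge r/8$ or $|D|\ge r/8$, and the latter excludes $\ell=0$. Chebyshev's inequality now gives
$$
  \bP(H)/\beta_r\le C\big((b/r)^{2-\alpha}+\beta_b\big)
  \le C(\Lambda^{\alpha-2}+\Lambda^{-\alpha})\to0 .
$$
Therefore, the remaining terms (\ref{shell}) also add up to $o(\sigma_s^2)$.

On $\cP$, we condition on $(\tau_1,\tau_2,z,w)$ and allow the constants to contain a power of $1+|z|$. Then $X_t-\varphi_t(x)=O(|z|)$. If $d=1$, it follows that
$$
  f(X_t)-f(\varphi_t(x))=z\Gamma(x,z)\one_{[\tau_1,\tau_2)}(t)+O(b+s|z|).
$$
If $d=2$, then $X_{\tau_1-}=x+O(s+b)$ and $X_{\tau_2-}=x+g(x)z+O(s+b)$. The two large jumps thus contribute $z^2\Gamma(x,z)+O((s+b)|z|)$ to (\ref{U}), while the drift and $L^b$ contribute $O((s+b)|z|)$. Since $b\le|z|/\Lambda$, in both cases
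$$
  U-\Gamma(x,z)\chi=O\big(s^{2-d}|z|^d/\Lambda+(d-1)s|z|\big).
$$
We integrate the square of this bound against (\ref{pairden}), with $w$ ranging over an interval of length $2\Lambda\delta$. By (\ref{mulim}), the first term gives $O(\sigma_s^2/\Lambda)$. The second is present only for $d=2$. Since $\beta_{|z|}^2\le s^{1/4}|z|^{-\alpha/4}$, it gives $O(s^{9/4}b)=o(\sigma_s^2)$. This completes the proof of (\ref{Uexp}).

It remains to propagate (\ref{Uexp}) to time $T$. Write $x:=X_t$, $\Psi:=\Psi_{t+s}$, $x':=\varphi_s(x)+g(x)\Delta_IL$ and $e:=\Gamma(x,\zeta_I)\chi_I$. Conditionally on the noise up to time $t+s$, the moment bounds for $\Psi'$ and $\Psi''$ imply
\begin{align*}
  Y-Y_I&=\Psi(x'+U)-\Psi(x')\\
  &=\Psi(x+e)-\Psi(x)+O(|U-e|+|e||x'-x|).
\end{align*}
On the event in (\ref{exp}), $|x'-x|\lesssim s+a$, so the remainder is negligible by (\ref{chimom}) and (\ref{Uexp}). If $d=2$ and $\alpha\le\alpha_*$, then $\Psi(x+e)-\Psi(x)$ equals $\vartheta_{t,t+s}(\zeta_I)\chi_I$. In the other cases, the latter is $\Psi'(x)e$, and the difference between the two is $O(|e|\min(1,|e|))$. For $\alpha>\alpha_*$, this is negligible by (\ref{UI}). For $d=1$ and $\alpha\le\alpha_*$, it is negligible by (\ref{chimom}) and the inequality $|\chi|\le s|\zeta|$. Averaging over $x$ proves (\ref{exp}).
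\end{pf}

\section{Stable bridges and local observation control}
\label{bridge}

Let $Z$ be the symmetric stable process with the L\'evy density $|z|^{-1-\alpha}$. The density $p_s(y)$ of $Z_s$ is continuous and is bounded above and below by positive multiples of $s(s^{1/\alpha}+|y|)^{-1-\alpha}$ [\cite{S_1999}].

The law of the rescaled noise converges in total variation on the path space:
\begin{equation}
\label{TV}
  \wt L:=(L_{su}/s^{1/\alpha})_{0\le u\le1}\ \longrightarrow\ (Z_u)_{0\le u\le1},
  \qquad s\to0 .
\end{equation}
Indeed, by symmetry, both processes are the same function of their jump measures. The Hellinger affinity of Poisson measures with intensities $\lambda$, $\lambda'$ is $\exp(-\frac12\int(\sqrt\lambda-\sqrt{\lambda'})^2)$; see [\cite{JS_2003}]. In our case, the integral equals $s\int(\sqrt{\theta(z)}-1)^2|z|^{-1-\alpha}\rd z$ and is $O(s)$ by (\ref{theta}).

By a \emph{rule} we mean a nonrandomised strategy on $[0,1]$ whose first observation is at time $1$. Its \emph{record} is the list of observed values. The observation times divide $(0,1]$ into $\#$ half-open \emph{gaps} $I$. When a rule is applied to $Z$, induction on the number of observations shows two things. Given the record, the path consists of independent stable bridges over the gaps. Also, the records of any given length have the Lebesgue density $\prod_Ip_{|I|}(y_I)$, where $y_I$ is the increment over $I$.

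To a gap of length $s$ with an increment $y$, we assign the loss
\begin{equation}
\label{v}
  v(s,y):=
  \begin{cases}
    \var(\xi_s(Z)\mid Z_s=y), & \alpha>\alpha_*,\\[1mm]
    \dfrac{s^{6-2d}}{(5-2d)(6-2d)\,p_s(y)}, & \alpha\le\alpha_* .
  \end{cases}
\end{equation}
It satisfies $v(\lambda s,\lambda^{1/\alpha}y)=\lambda^\gamma v(s,y)$. Let $V:=\sum_Iv(|I|,y_I)$ be the total loss of a record, and let $\bE_Z$, $\bP_Z$ refer to a rule applied to $Z$. The universal constant is
\begin{equation}
\label{kappa}
  \kappa:=\inf(\bE_Z\#)^{\gamma-1}\,\bE_ZV,
\end{equation}
with the infimum over the rules with $\bE_Z\#<\infty$. It depends only on $\alpha$ and $d$.

The loss has a different meaning in the two regimes. If $\alpha>\alpha_*$, then
\begin{equation}
\label{Vvar}
  V=\var(\xi_1(Z)\mid\text{record}),
\end{equation}
because $\xi_1$ differs from the sum of its copies on the gaps by a function of the record.

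If $\alpha\le\alpha_*$, then $V$ measures the chance of overlooking a pair of jumps. For a set $G$ of records and a path $\omega$, put
$$
  \cM_G(\omega):=\int(u_2-u_1)^{4-2d}\,\rd u_1\rd u_2\rd w .
$$
The integral is over those $0<u_1<u_2<1$ and $w\in\mR$ for which the rule, applied to $\omega+w\one_{[u_2,1]}$, stops with a record in $G$ and makes no observation in $[u_1,u_2)$. Then
\begin{equation}
\label{miss}
  \bE\cM_G(Z)=\bE_Z(V;G).
\end{equation}
To see this, note that the added jump changes the density of the record only by replacing $p_{|I|}(y_I)$ with $p_{|I|}(y_I-w)$ for the gap $I$ which contains $u_2$. Integration over $w$ turns this factor into $1$. The condition on $[u_1,u_2)$ means that $u_1\in I$, and integration over $u_1<u_2$ in $I$ gives $|I|^{6-2d}/((5-2d)(6-2d))$. Summation over the gaps yields (\ref{miss}).

For an integer $K\ge2$, let $\cR_K$ be the set of \emph{regular} outcomes, in which the rule stops after fewer than $K$ observations, all of them in $[-K,K]$. Other outcomes will be handled by the following \emph{bisection rule} $\sB_J$. It observes the path at all multiples of $2^{-J}$. It then keeps bisecting every gap of length $2^{-j}$ whose increment exceeds $2^{j/8}$ in modulus.

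This rule stops on every bounded path. It makes at most $2^J+\sum_{j\ge J}N_j$ observations, where $N_j$ is the number of dyadic intervals of level $j$ with an increment above the threshold. For both $Z$ and $\wt L$, the variable $N_j$ is binomial with mean at most $C2^{-j\alpha/8}$. Hence,
\begin{equation}
\label{Bcount}
  \Big\|\sum_{j\ge J}N_j\Big\|_p\le C_p2^{-J\alpha/(8p)},\qquad p\ge1 .
\end{equation}

\begin{lem}
\label{lem:kappa}
The constant (\ref{kappa}) satisfies $0<\kappa<\infty$. Moreover, for any $\eta>0$, there is $K$ such that every rule, terminating or not, satisfies
\begin{equation}
\label{trunc}
  \big((1+\eta)\bE_Z\min(\#,K)\big)^{\gamma-1}
  \big(\bE_Z(V;\cR_K)+\eta\big)\ge\kappa .
\end{equation}
\end{lem}
\begin{pf}
For $s\le1\le a$, we have
$$
  \bE(v(s,Z_s);|Z_s|\le a)\le Cs^2a^4 .
$$
If $\alpha\le\alpha_*$, this is immediate from (\ref{v}). If $\alpha>\alpha_*$, it holds even with $\xi_s(Z)^2$ in place of $v$, by (\ref{crude}) for $\xi$, (\ref{TV}) and Fatou's lemma. Therefore, the loss of $\sB_J$ satisfies
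\begin{equation}
\label{Bloss}
  \bE_ZV\le C\sum_{j\ge J}2^j2^{-2j}2^{j/2}\le C'2^{-J/2}.
\end{equation}
Together with (\ref{Bcount}), this shows that $\kappa<\infty$.

Next, $v_0:=\inf_yv(1,y)>0$. For $\alpha\le\alpha_*$, this holds because $p_1$ is bounded. For $\alpha>\alpha_*$, conditioning on the midpoint gives
$$
  v(2,y)\ge\int_{-1}^1v(1,u)\frac{p_1(u)p_1(y-u)}{p_2(y)}\rd u
  \ge c\!\int_{-1}^1v(1,u)p_1(u)\rd u .
$$
The last integral is positive, since $\xi_1(Z)$ is not a function of $Z_1$ on $\{|Z_1|\le1\}$. Indeed, on this event there is a positive probability that exactly two jumps exceed $1$ in modulus. Given their times, their sum and the other jumps, the first of the two has a density, and $\xi_1$ is a nonconstant polynomial of it. By convexity, $V\ge v_0\sum_I|I|^\gamma\ge v_0\#^{1-\gamma}$, and Jensen's inequality yields $\kappa\ge v_0$.

Finally, given a rule, form a new one as follows. Run the given rule for at most $K$ observations, and then run $\sB_J$ if the outcome is not regular, skipping the times already used. The expected loss over the outcomes in which $\sB_J$ is called does not exceed (\ref{Bloss}). For $\alpha>\alpha_*$, this follows from (\ref{Vvar}). For $\alpha\le\alpha_*$, it follows from (\ref{miss}), as an interval missed by the combined observations is missed by $\sB_J$. The expected number of observations is at most
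$$
  (1+2^J/K)\bE_Z\min(\#,K)+2^J\bP\big(\sup_{u\le1}|Z_u|>K\big)+C2^{-J\alpha/8}.
$$
Since $\#\ge1$, we obtain (\ref{trunc}) from (\ref{kappa}) by choosing first $J$ and then $K$ large enough.
\end{pf}

\section{Asymptotics of conditional variances}
\label{transfer}

The next lemma shows that the loss (\ref{v}) describes the conditional variance of the principal term in (\ref{exp}). The uniformity over the rules is what makes it applicable to arbitrary strategies.

\begin{lem}
\label{lem:transfer}
For a fixed $K$, the quantity $\bE_Z(V;\cR_K)$ is bounded uniformly over all rules. Let $\vartheta:\mR\to\mR^n$ be a bounded continuous function, and let $\Xi:=\vartheta(\zeta)\chi/\sigma_s$. Then, as $s\to0$, uniformly over all rules applied to $\wt L$,
\begin{equation}
\label{trans}
  \bE(\var(\Xi\mid\mathrm{record});\cR_K)
  =Q(\vartheta)\,\bE_Z(V;\cR_K)+o(1).
\end{equation}
\end{lem}
\begin{pf}
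The rules can be assumed to stop after at most $K$ observations.

Let $\alpha>\alpha_*$, so that $\Xi=\vartheta(0)\xi_1(\wt L)$. By (\ref{Vvar}),
$$
  \bE_Z(V;\cR_K)\le\bE(\xi_1(Z)^2;|Z_1|\le K)<\infty .
$$
Under either law, the square root of $\bE(\var(\xi_1\mid\text{record});\cR_K)$ is the $L^2$ distance on $\cR_K$ from $\xi_1$ to the functions of the record. Clip $\xi_1$ to the interval $[-R,R]$. By the above bound and (\ref{UI}), this changes both distances by an arbitrarily small amount, uniformly over the rules, if $R$ is large and $s$ is small. For the clipped variable, the best estimator is also bounded by $R$. The two squared distances then differ by at most $4R^2$ times the total variation distance in (\ref{TV}). This proves (\ref{trans}).

Let $\alpha\le\alpha_*$. The lower bound for $p_s$ gives $v(s,y)\le Cs(1+|y|)^{1+\alpha}$ for $s\le1$. Thus $V$ is bounded on $\cR_K$, uniformly over the rules. We claim that
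\begin{equation}
\label{second}
  \bE(|\Xi|^2;G)=Q(\vartheta)\bE_Z(V;G)+o(1)
\end{equation}
uniformly over the rules and the sets of records $G\subset\cR_K$.

Consider first the part of $\cP$ on which no observation falls between the two jumps. On this part, the record does not depend on $z$ in (\ref{pair}), so $z$ can be integrated out by (\ref{mulim}). Rescale $\tau_1$, $\tau_2$ by $s$ and $w$ by $\delta$. The contribution of this part becomes $Q(\vartheta)+o(1)$ times the expectation of $\cM_G$ at the rescaled $L^b$, with the integral over $w$ restricted to $|w|\le\Lambda$.

Since the first observation lies in $[-K,K]$, the variable $w$ is confined to an interval of length $2K$, whence $\cM_G\le2K$. By (\ref{TV}) and $\bP(\varrho>b)\to0$, we may therefore replace the rescaled $L^b$ with $Z$ at the cost of $o(1)$. Removing the restriction on $w$ costs at most $2K\bP(|Z_1|>\Lambda-K)$. In view of (\ref{miss}), we obtain the right-hand side of (\ref{second}).

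On the remaining part of $\cP$, a regular outcome requires both $|L_s^b+w|\le K\delta$ and $\sup_{t\le s}|L_t^b|\ge\Lambda b-K\delta$. The probability of the last event tends to zero, so the same integration shows that this part contributes $o(1)$. This proves (\ref{second}).

With $G=\cR_K$, the relation (\ref{second}) gives the upper bound in (\ref{trans}). For the lower bound, note that $\Xi$ vanishes outside $\cP$. By the Cauchy-Schwarz inequality,
$$
  \var(\Xi\mid\text{record})\ge
  (1-\bP(\cP\mid\text{record}))\,\bE(|\Xi|^2\mid\text{record}).
$$
Let $G$ consist of the regular records with $\bP(\cP\mid\text{record})\le\sqrt{\bP(\cP)}$. The set $\cR_K\setminus G$ has probability at most $\sqrt{\bP(\cP)}\to0$ for $\wt L$. By (\ref{TV}), its probability for $Z$ also tends to zero uniformly. As $V$ is bounded on $\cR_K$, the relation (\ref{second}) for this $G$ completes the proof.
\end{pf}

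\section{Asymptotic behaviour of the mean-square error functional}
\label{MSfun}

Divide $(0,T]$ into $m$ \emph{cells} $I_k:=(t_k,t_{k+1}]$, where $t_k:=kh$ and $h:=T/m$. Let $\omega_k$ be the path of increments of $L$ in $I_k$, rescaled as in (\ref{TV}). Let $\cO_k$ be the $\sigma$-algebra generated by the seed and all $\omega_l$ with $l\ne k$.

We will use the following \emph{approximation property}. Let $G$ be a square integrable function of $L$, and let $\epsilon>0$. Then there is a finite set such that, for all small $h$ and all $k$, the variable $G$ is within $\epsilon$ in $L^2$ of a function of $(\Delta_{I_l}L)_{l\ne k}$ with values in this set. Indeed, $G$ can be approximated by a step function of finitely many values $L_u$. These values have continuous laws, and they are limits in probability, uniformly in $k$, of partial sums of the indicated increments.

Consider a strategy which starts by observing $L$ at $t_1,\ldots,t_m$. Each further observation reveals a function of a single $\omega_k$, with both $k$ and the function determined by the previous data. By induction, \emph{the paths $\omega_k$ are conditionally independent given $\cD$}.

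Given $\cO_k$, the observations in $I_k$ form a rule applied to $\omega_k$. Its record and $\cO_k$ generate $\cD_k:=\cD\vee\cO_k$. Fix $K$, let $H_k\in\cD$ be the event that this rule has a regular outcome, and let
\begin{equation}
\label{nkvk}
  n_k:=\bE_Z\min(\#,K),\qquad v_k:=\bE_Z(V;\cR_K)
\end{equation}
be its characteristics when it is applied to an independent stable process. These are bounded $\cO_k$-measurable random variables.

\begin{thm}
\label{th:asy}
For a fixed $K$, as $h\to0$, uniformly over the almost surely terminating strategies which start with the uniform grid,
\begin{align}
\nonumber
  -o(\sigma_h^2/h)
  &\le\bE\var(Y\mid\cD)-\sigma_h^2\sum_k\bE(F_{t_k}v_k)\\
\label{asy}
  &\le\sum_k\bE(\var(Y\mid\cD_k);H_k^c)+o(\sigma_h^2/h).
\end{align}
\end{thm}
\begin{pf}
Consider the orthogonal projections in $L^2$ given by
$$
  P_kG:=\bE(G\mid\cD,\omega_k)-\bE(G\mid\cD),
  \quad
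  P_k'G:=G-\bE(G\mid\cD_k).
$$
By conditional independence, the $P_k$ are mutually orthogonal. Bessel's inequality and the Efron-Stein inequality [\cite{S_1986}], the latter applied conditionally on $\cD$, give
\begin{equation}
\label{sandwich}
  \sum_k\|P_kY\|_2^2\le\bE\var(Y\mid\cD)\le\sum_k\|P_k'Y\|_2^2 .
\end{equation}
It thus suffices to show that both $\bE(|P_kY|^2;H_k)$ and $\bE(|P_k'Y|^2;H_k)$ equal $\sigma_h^2(\bE(F_{t_k}v_k)+o(1))$ uniformly in $k$.

Fix $0<\epsilon<1$. Recall that $\vartheta_{t,u}(z)$ is bounded and continuous in $L^2$. Approximate it by a step function in $t$ and by a compactly supported piecewise linear function in $z$, and apply the approximation property to the finitely many coefficients. For all small $h$, this yields random functions $\wh\vartheta_k$ which depend only on $(\Delta_{I_l}L)_{l\ne k}$, range over a fixed finite set of bounded continuous functions, and satisfy
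$$
  \|\vartheta_{t_k,u}(z)-\wh\vartheta_k(z)\|_2\le\epsilon(1+|z|),
  \qquad z\in\mR,\quad u=t_k,t_{k+1}.
$$
In particular, $\bE|F_{t_k}-Q(\wh\vartheta_k)|\le C\epsilon$. Here and below, $C$ may depend on $K$ but not on $\epsilon$.

Put $\Xi_k:=\wh\vartheta_k(\zeta_{I_k})\chi_{I_k}$. Both $\vartheta_{t_k,t_{k+1}}$ and $\wh\vartheta_k$ are independent of $\omega_k$, and $|\Delta_{I_k}L|\le Kh^{1/\alpha}$ on $H_k$. Hence, by Lemma~\ref{lem:exp},
$$
  \|\one_{H_k}(Y-Y_{I_k}-\Xi_k)\|_2\le(C\epsilon+o(1))\sigma_h,
  \quad
  \|\one_{H_k}\Xi_k\|_2\le C\sigma_h .
$$
The projections $P_k$ and $P_k'$ commute with multiplication by $\one_{H_k}$. Both annihilate $Y_{I_k}$, which is $\cD_k$-measurable. Since $\wh\vartheta_k$ is $\cD$-measurable, conditional independence also shows that both map $\Xi_k$ to $\Xi_k-\bE(\Xi_k\mid\cD_k)$. Therefore, each of the two expectations in question differs by at most $(C\epsilon+o(1))\sigma_h^2$ from
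$$
  \bE(\var(\Xi_k\mid\cD_k);H_k)
  =\sigma_h^2\big(\bE(Q(\wh\vartheta_k)v_k)+o(1)\big).
$$
The equality is Lemma~\ref{lem:transfer}, applied conditionally on $\cO_k$. As $v_k\le C$, it remains to replace $Q(\wh\vartheta_k)$ with $F_{t_k}$ and to let $\epsilon\to0$.
\end{pf}

\section{Power laws in asymptotically optimal discretisation}
\label{opt}

With the weight (\ref{F}), we associate
\begin{equation}
\label{S}
  S:=\int_0^TF_t^{1/\gamma}\rd t,
  \qquad
  \bar S:=
  \begin{cases}
    S & \text{(sure budget)},\\
    \bE S & \text{(average budget)},
  \end{cases}
\end{equation}
and the grid density
\begin{equation}
\label{psi}
  \psi_t:=F_t^{1/\gamma}/\bar S,
\end{equation}
which is taken to be zero when $\bar S=0$. By H\"older's inequality, $\bE(\bar S^\gamma)<\infty$.

\begin{thm}
\label{th:opt}
Consider the SDE (\ref{SDE}), with smooth coefficients having bounded derivatives, and the scalar symmetric noise (\ref{nu}), (\ref{theta}). Let $d=2$, or let $d=1$ and $g$ be constant. Then, for every $0<\alpha<2$ and for either budget, the minimal error (\ref{TN}) satisfies
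\begin{equation}
\label{main}
  \lim_{N\to\infty}\frac{\cT_N}{\varepsilon_N}=\kappa\,\bE(\bar S^\gamma).
\end{equation}
Here, $\gamma$ and $\kappa$ are given by (\ref{gamma}) and (\ref{kappa}), while $\varepsilon_N=N^{1-\gamma}$ for $\alpha\ne\alpha_*$ and $\varepsilon_N=N^{1-\gamma}\ln N$ for $\alpha=\alpha_*$.

Furthermore, suppose a sequence of strategies, indexed by the budget $N$, attains the limit (\ref{main}). Then the number $\#_N(t)$ of their observations in $(0,t]$ satisfies
\begin{equation}
\label{law}
  \lim_{N\to\infty}\bE\Big(\frac{\#_N(t)}{N};H\Big)
  =\bE\Big(\int_0^t\psi_u\rd u;H\Big)
\end{equation}
for all $t\in[0,T]$ and all events $H\subset\{\bar S>0\}$ determined by $L$.
\end{thm}
\begin{pf}
\emph{Step 1: a lower bound with prices.}
Let $\pi_t\ge0$ be a process determined by $L$ which is constant on each interval of a fixed finite partition of $[0,T]$. For any sequence of terminating strategies, let $e_N$ be their mean-square errors, and let $\Pi_N$ be the sum of $\pi_t$ over their observation times. We claim that
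\begin{equation}
\label{price}
  \liminf_{N\to\infty}\Big((\gamma-1)\frac{\bE\Pi_N}{N}+\frac{e_N}{\varepsilon_N}\Big)
  \ge\gamma\,\bE\!\int_0^T\!(\kappa\pi_t^{\gamma-1}F_t)^{1/\gamma}\rd t .
\end{equation}
By monotone convergence, $\pi$ can be assumed to be bounded.

Fix $\rho,\eta>0$, take $K$ from Lemma~\ref{lem:kappa}, and choose $h=T/m$ so that $Nh\to\rho$. Then $\sigma_h^2/h\sim\rho^{\gamma-1}\varepsilon_N$. Precede each strategy with the uniform grid, which does not increase its error. By (\ref{trunc}) and the weighted inequality of arithmetic and geometric means, the variables (\ref{nkvk}) satisfy
\begin{align}
\nonumber
  (\gamma-1)(1+\eta)\frac{\pi_{t_k}n_k}{\rho}
  &+\rho^{\gamma-1}F_{t_k}(v_k+\eta)\\
\label{Young}
  &\ge\gamma(\kappa\pi_{t_k}^{\gamma-1}F_{t_k})^{1/\gamma}.
\end{align}
Let $c_k$ be the smaller of $K$ and the actual number of observations in $I_k$. By (\ref{TV}), $n_k=\bE(c_k\mid\cO_k)+o(1)$. By the approximation property, $\bE|\pi_{t_k}-\bE(\pi_{t_k}\mid\cO_k)|\to0$. Both relations are uniform in $k$, so that
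$$
  \sum_k\bE(\pi_{t_k}n_k)=\sum_k\bE(\pi_{t_k}c_k)+o(m)
  \le\bE\Pi_N+m\|\pi\|_\infty+o(m).
$$
The term $m\|\pi\|_\infty$ pays for the added grid. The cells which meet the break points of $\pi$ contribute only $O(K)$.

Now multiply (\ref{Young}) by $h$, sum over $k$, take expectations and use the first inequality in (\ref{asy}). Letting $N\to\infty$, then $\eta\to0$, and then $\rho\to\infty$, we obtain (\ref{price}).

Take the price $\pi:=\kappa\bar S^\gamma$, which is constant in time. For either budget,
$$
  \bE\Pi_N\le N\bE\pi,
  \quad
  (\kappa\pi^{\gamma-1}F_t)^{1/\gamma}=\pi\psi_t,
  \quad
  \bE\!\int_0^T\!\pi\psi_t\rd t=\bE\pi .
$$
Hence, (\ref{price}) gives $\liminf\cT_N/\varepsilon_N\ge\bE\pi$, which is the lower bound in (\ref{main}).

\emph{Step 2: construction of strategies.}
Fix a rule $\sA$ with finite $n_\sA:=\bE_Z\#$ and $v_\sA:=\bE_ZV$. Let $\sA_i$ be the rule which divides $[0,1]$ into $i$ equal parts and runs a rescaled copy of $\sA$ in each. Its mean number of observations is $in_\sA$, and its mean loss is $i^{1-\gamma}v_\sA$.

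By a \emph{pattern} we mean a step function on $[0,T]$ with positive integer values. Let $j=(j_t)$ be a random pattern which is determined by $L$ and has finitely many possible values. The approximation property yields patterns $j^{(k)}$ from the same finite set, depending only on $(\Delta_{I_l}L)_{l\ne k}$, such that $\max_k\bP(j^{(k)}\ne j)\to0$ as $h\to0$. Put $\hat\jmath:=j^{(0)}$.

Given $\eta>0$, choose $J$ so that $2^{-J/2}$ and the bound (\ref{Bcount}) with $p=1$ are at most $\eta$. Then choose $K$ so that $2^J\bP_Z(\cR_K^c)\le\eta$ for each of the finitely many rules $\sA_i$ which occur. The strategy proceeds as follows.
\begin{itemize}
\item Observe the uniform grid and compute $\hat\jmath$.
\item In the cell $I_k$, run $\sA_i$ with $i=\hat\jmath_{t_k}$ for at most $K$ observations.
\item If the outcome is not regular, run $\sB_J$ in this cell.
\end{itemize}

We estimate its error by (\ref{asy}). On $H_k^c$, the record of $\sB_J$ in $I_k$ is known. Given this record and $\cO_k$, the bridges over its gaps are independent. We apply the Efron-Stein inequality to them, and bound the term for a gap $I$ by using the estimator $Y_I$ from (\ref{YI}). This gives
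\begin{align*}
  &\bE(\var(Y\mid\cD_k);H_k^c)\\
  &\quad\le\sum_{l\ge J}\sum_{I}
  \bE(|Y-Y_I|^2;|\Delta_IL|\le2^{l/8}h^{1/\alpha})
  \le C\eta\sigma_h^2 .
\end{align*}
The inner sum is over the $2^l$ dyadic subintervals of $I_k$ of level $l$. The last inequality follows from (\ref{crude}), with $C$ independent of $J$, $K$ and $\eta$.

Next, given $\cO_k$, the rule in $I_k$ is built from $\sA_i$ with $i=j^{(k)}_{t_k}$, unless its first observation lies in the set of values for which $\hat\jmath\ne j^{(k)}$. By (\ref{TV}), the $\bP_Z$-measure of this set tends to zero in mean, uniformly in $k$. The losses of the finitely many $\sA_i$ are integrable. Hence, $v_k\le v_\sA j_{t_k}^{1-\gamma}$ up to a bounded term which tends to zero in probability, uniformly in $k$. The error of the strategy is therefore at most
\begin{equation}
\label{err}
  \frac{\sigma_h^2}{h}
  \Big(v_\sA\bE\int_0^TF_tj_t^{1-\gamma}\rd t+C\eta+o(1)\Big).
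\end{equation}

For any fixed pattern, the numbers of observations in the cells are independent. By (\ref{Bcount}), their moments of each order are uniformly bounded. By (\ref{TV}), a cell with the pattern value $i$ has a mean count of at most $in_\sA+3\eta$ for small $h$. Apply Rosenthal's inequality and a union bound over the patterns. It follows that the total count exceeds
\begin{equation}
\label{cap}
  \frac1h\int_0^T(n_\sA\hat\jmath_t+4\eta)\rd t
\end{equation}
with a probability which is $O(h^q)$ for every $q$. On this event, we interrupt the strategy before it exceeds (\ref{cap}) and estimate $Y$ by zero. As $Y\in L^4$, the bound (\ref{err}) remains valid.

Suppose $\int_0^Tj_t\rd t\le c$, surely or on average according to the budget. Choose $h$ so that $Nh\to n_\sA c+5\eta T$. Then the strategy meets the budget for large $N$. Letting $\eta\to0$ in (\ref{err}), we obtain
\begin{equation}
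\label{upper}
  \limsup_{N\to\infty}\frac{\cT_N}{\varepsilon_N}
  \le n_\sA^{\gamma-1}v_\sA\,c^{\gamma-1}\,
  \bE\int_0^TF_tj_t^{1-\gamma}\rd t .
\end{equation}

\emph{Step 3: choice of the pattern.}
For $\rho>0$, approximate the process $1+\lfloor\rho\psi_t\rfloor$ in $L^1(\rd t\times\bP)$ by finitely valued random patterns, and take $c:=\rho+T+1$. For the sure budget, replace each pattern whose integral exceeds $c$ with the constant $1$. This affects an event of vanishing probability.

Since $j_t\ge1$, dominated convergence extends (\ref{upper}) to $j_t=1+\lfloor\rho\psi_t\rfloor$. For this process,
$$
  \bE\int_0^TF_tj_t^{1-\gamma}\rd t
  \le\rho^{1-\gamma}\bE(\bar S^{\gamma-1}S)
  =\rho^{1-\gamma}\bE(\bar S^\gamma).
$$
Letting $\rho\to\infty$ and minimising over $\sA$ proves (\ref{main}).

\emph{Step 4: necessity of the power law.}
Let $\pi=\kappa\bar S^\gamma$ as before, and suppose first that $\pi$ is bounded away from zero on $H$. Denote the expectations on the left-hand and right-hand sides of (\ref{law}) by $a_N$ and $a$. Apply (\ref{price}) to the price $\pi+\lambda\one_H\one_{[0,t]}$, where $\lambda$ is small and of either sign. Since $e_N/\varepsilon_N\to\bE\pi$, expansion of the right-hand side in $\lambda$ gives
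$$
  \gamma\bE\pi+(\gamma-1)\liminf_{N\to\infty}(\lambda a_N)
  \ge\gamma\bE\pi+(\gamma-1)\lambda a-O(\lambda^2).
$$
Letting $\lambda\to0$ from both sides yields $a_N\to a$.

For the average budget, $\pi$ is constant, and nothing more is needed. For the sure budget, $\#_N(t)/N\le1$, so that (\ref{law}) passes from the events $H\cap\{\pi\ge1/i\}$ to $H$ as $i\to\infty$.
\end{pf}

The limit (\ref{main}) is positive if, for example, $M$ is positive definite and $\Gamma(X_0,0)\ne0$. The latter condition reads $f'(X_0)B\ne0$ for $d=1$, and $g'(X_0)g(X_0)\ne0$ for $d=2$. Indeed, the Jacobian of the flow is nonsingular on the event, of positive probability, that all jumps are sufficiently small. Thus $\|\vartheta_{0,0}(0)\|_2>0$. By continuity, the same holds for $\vartheta_{t,t}(z)$ with small $t$ and $z$, while $\mu$ charges every neighbourhood of the origin.

Note that both the exponent and the weight change at $\alpha_*$. Above this index, $F_t$ is computed from the linearised system, and the tempering function $\theta$ enters only through the law of the flow. Below it, the error comes from rare pairs of jumps of order one which almost cancel within a gap. The weight then depends on the whole L\'evy density and on the coefficients away from the realised trajectory. For additive noise with $\alpha<\frac12$, it is
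$$
  F_t=\int_\mR\big|\Psi_t'(X_t)\big(f(X_t+Bz)-f(X_t)\big)\big|^2\nu(z)^2\rd z .
$$

\section{Linear systems and a one-dimensional example}
\label{example}

Let $f(x)=Ax$ and $g\equiv B$, so that $d=1$. The weight is then nonrandom:
\begin{equation}
\label{Flin}
  F_t=\mu(\mR)\,|\sqrt M\re^{(T-t)A}AB|^2 .
\end{equation}
Up to a constant factor, this is the weight for the terminal error in [\cite{V_2025}]. Exchangeability of the increments gives $\bE(L_t\mid L_s)=\frac tsL_s$ for $t\le s$. On a deterministic grid, the conditional mean of $X_T$ is therefore affine in the increments, and its error depends only on the variance of $L_1$. Hence, the order $N^{-2}$ and the $1/3$ power law of that paper remain valid for the deterministic grids considered there.

By Theorem~\ref{th:opt}, feedback replaces the order with $\varepsilon_N=o(N^{-2})$. For a nonzero weight (\ref{Flin}), it replaces the exponent $1/3$ with
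$$
  \frac1\gamma=\max\Big(\frac{\alpha}{2\alpha+2},\frac{\alpha}{4\alpha+1}\Big)<\frac13 ,
$$
which tends to $1/3$ as $\alpha\to2$.

For the L\'evy-driven Ornstein-Uhlenbeck process, with $n=1$, $M=1$, $A<0$ and $B\ne0$, both budgets lead to
$$
  \lim_{N\to\infty}\frac{\cT_N}{\varepsilon_N}
  =\kappa\mu(\mR)A^2B^2
  \Big(\frac{\gamma}{2|A|}\big(1-\re^{2AT/\gamma}\big)\Big)^\gamma ,
$$
$$
  \psi_t=\frac{2|A|}{\gamma}\,
  \frac{\re^{2A(T-t)/\gamma}}{1-\re^{2AT/\gamma}} .
$$
For instance, tempered Cauchy noise ($\alpha=1$) gives the order $N^{-3}$ and a $1/4$ power law. The critical index $\alpha=\frac12$ gives the order $N^{-5}\ln N$ and a $1/6$ power law.

\section{Conclusion}
\label{conc}

We have solved, to first order in the number of observations, the observation control problem for the terminal state of a smooth SDE with scalar symmetric locally stable noise and tempered large jumps. The minimal error separates into a functional of the system and a constant from a control problem for stable bridges. The optimal grid density is a power of a sensitivity weight, and both the power and the weight change at a critical index, below which hidden pairs of jumps dominate the error. The constant $\kappa$ is characterised by (\ref{kappa}) and has not been evaluated in closed form. Vector-valued or asymmetric noise, and the arithmetic cost of the nonlinear filter, are not covered by these results.

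\end{document}
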